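# Budgeted Mincut Label Propagation: Exponential Worst-Case Budgets at a Small Constant Relative Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Budgeted semi-supervised learners save memory by capping the number of unlabeled points they keep. We ask how large this budget must be for the $\ell_1$ (mincut) label propagation objective. The task is to replace a weighted undirected graph having $l$ labeled vertices by any other such graph whose optimal value is nearly the same for every assignment of the labels. We prove that there are absolute constants $c,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $l\ge 2/\varepsilon^2$, relative error $\varepsilon$ requires $2^{(\varepsilon^2l)^{c/\varepsilon^2}}$ unlabeled vertices in the worst case. Thus cut sparsifiers with arbitrary Steiner vertices need exponential size at some fixed quality greater than one. When the permitted error is instead $\varepsilon$ times the total edge weight, we give a merging strategy with budget $l^{2^{O(1/\varepsilon)}}$. Its doubly exponential dependence on $1/\varepsilon$ is necessary for $\varepsilon\le\varepsilon_0$ and $l\ge1/\varepsilon$.

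## 1 Introduction

Unlabeled data are usually much cheaper than labeled data, and semi-supervised learning tries to profit from them. A standard approach connects similar points in a weighted graph and extends the known labels so that they vary little along edges. Penalizing squared differences gives harmonic label propagation [Zhu et al., 2003], while penalizing absolute differences gives the mincut method [Blum and Chawla, 2001]. In both cases the graph grows with the unlabeled sample.

Budgeted methods cap the number of stored points. The Budgeted Semi-supervised Support Vector Machine (BS3VM) of [Le et al., 2016] combines the mincut penalty with a kernel machine and keeps separate labeled and unlabeled budgets. Its analysis bounds the gap to the optimum by quantities that depend on the run, and does not say which budget a prescribed gap requires. We study this question for the graph penalty itself: how many unlabeled vertices must a summary keep in order to reproduce the optimal penalty, up to a given gap, for every labeling of $l$ designated vertices? For the squared penalty none are needed, because a Schur complement eliminates them exactly. This is the basis of streaming label propagation [Wagner et al., 2018].

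For the mincut penalty, such summaries are known as *cut sparsifiers with Steiner vertices*. Exact ones exist with $2^{2^l}$ vertices [Hagerup et al., 1998] and can require $2^{\Omega(l)}$ [Krauthgamer and Rika, 2013, Khan and Raghavendra, 2014]. A doubly exponential lower bound is known for exact summaries obtained by merging vertices [Karpov et al., 2017]. Without unlabeled vertices, an approximation factor of $O(\log l/\log\log l)$ is attainable [Moitra, 2009]. Other constructions have size polynomial in the total integer capacity at the labeled vertices, which is not bounded in terms of $l$ [Chuzhoy, 2012, Kratsch and Wahlström, 2012].

A natural hope has been that a factor $1+\varepsilon$ permits a small summary. Size polynomial in $l/\varepsilon$ is indeed possible for quasi-bipartite graphs [Andoni et al., 2014a] and planar graphs [Chen and Tan, 2024]. The latter work also proves a lower bound of $l^{\tilde\Omega(1/\varepsilon)}$ for summaries obtained by merging. For unrestricted approximate summaries, the published lower bounds we know are polynomial, such as $\Omega(l/\varepsilon^2)$ bits [Andoni et al., 2014b]. Lower bounds for the more demanding notion of a flow sparsifier are studied in [Chen et al., 2026].

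In this paper we show that this hope fails for general graphs, even when $\varepsilon$ is a constant. For all sufficiently small $\varepsilon$ and all $l\ge2/\varepsilon^2$, some graphs force every summary with relative gap $\varepsilon$ to have

$$2^{(\varepsilon^2l)^{\Omega(1/\varepsilon^2)}}$$

unlabeled vertices (Theorem 7). The summary may use arbitrary new vertices, edges and nonnegative weights. We also consider a gap measured against the total edge weight, in the spirit of the normalized graph term of BS3VM. There a budget of $l^{2^{O(1/\varepsilon)}}$ always suffices (Theorem 9), and $2^{2^{\Omega(1/\varepsilon)}}$ is necessary for small $\varepsilon$ and $l\ge1/\varepsilon$. These results concern summaries valid for all labelings. They do not bound the number of support vectors needed for one fixed labeled sample.

The proof has three steps. First, a hyperplane arrangement in Gaussian space lets a few labeled vertices force an unlabeled vertex to take an arbitrary prescribed function of an encoded address, at a small cost in the objective. Second, we wire many such devices together and show that every summary must reproduce their pairwise statistics on its own edges. Third, we choose these statistics so that they certify a nearly invariant distribution on an exponentially large expander.

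## 2 Label Propagation on a Budget

### 2.1 Label Propagation

Let $\mathcal G$ be a finite undirected graph with weights $\mu_{ij}\ge0$, total weight $\mu(\mathcal G)$, and a set $T$ of $l$ labeled vertices. We use labels in $\{0,1\}$. For $y\in\{0,1\}^T$, define

$$E(f)=\sum_{ij}\mu_{ij}|f_i-f_j|,\qquad F_{\mathcal G}(y)=\min_{f:\,f|_T=y}E(f).\tag{1}$$

This is problem (2) of [Le et al., 2016], up to a factor of two. Thresholding shows that the minimum over real-valued $f$ is attained by a binary $f$, so $F_{\mathcal G}(y)$ is a minimum cut value. For binary functions we write $\bar f=1-f$. We have $E(\bar f)=E(f)$ and $E(f\oplus f')\le E(f)+E(f')$.

### 2.2 The Unlabeled Budget

A *summary* of $\mathcal G$ is any graph $\mathcal H$ of the same kind with the same labeled set $T$. It has

- *relative gap* $\varepsilon$ if $|F_{\mathcal H}(y)-F_{\mathcal G}(y)|\le\varepsilon F_{\mathcal G}(y)$ for all $y$;
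- *absolute gap* $\varepsilon$ if $|F_{\mathcal H}(y)-F_{\mathcal G}(y)|\le\varepsilon\mu(\mathcal G)$ for all $y$.

Validity for all $y$ is needed when the data are compressed before the labels arrive, or when later data will attach to the graph at $T$.

Let $B_{\rm rel}(l,\varepsilon)$ and $B_{\rm abs}(l,\varepsilon)$ be the least numbers of unlabeled vertices that suffice for these gaps, over all graphs with $l$ labeled vertices. Then $B_{\rm abs}\le B_{\rm rel}\le2^{2^l}$. Both are nondecreasing in $l$: add an isolated labeled vertex, summarize, and merge it with an old labeled vertex.

### 2.3 Known Results

We use four published results, together with the standard existence of good linear codes and of bounded-degree expanders of every size.

**(R1) Two-commodity flows** [Hu, 1963]. Suppose two pairs of vertices in an undirected weighted graph are given demands, and every cut has weight at least the total demand it separates. Then the demands can be routed simultaneously as fractional flows along simple paths, with the weights as capacities.

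**(R2) Expansion** [Gabber and Galil, 1981]. On $\Omega=\mathbb Z_N^2$, let $\pi_1$ be the identity, and let $\pi_2,\dots,\pi_5$ send $(i,j)$ to $(i,i+j)$, $(i,i+j+1)$, $(i+j,j)$ and $(i+j+1,j)$. There is an absolute $h>0$ such that $\sum_a|S\triangle\pi_aS|\ge h|S|$ whenever $|S|\le|\Omega|/2$.

**(R3) Assignment testers** [Ben-Sasson et al., 2006, Dinur and Reingold, 2006]. There are a finite alphabet $\Sigma$ and a constant $\kappa>0$ as follows. Every Boolean circuit has a polynomial-size list of two-variable constraints, on its input bits and auxiliary $\Sigma$-valued variables, with two properties. Every accepted input extends to an assignment satisfying all constraints. Every assignment violating less than a $\kappa$ fraction has its input part within relative Hamming distance $1/100$ of an accepted input.

**(R4) Accelerated projected gradient** [Beck and Teboulle, 2009]. For a convex function with $\beta$-Lipschitz gradient and a minimizer $f^*$ on a closed convex set, the $t$-th FISTA iterate has error at most $2\beta\|f^0-f^*\|^2/t^2$. Each iteration is one projected gradient step from a fixed linear combination of the last two iterates.

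## 3 Lower Bounds on the Unlabeled Budget

We first construct devices that impose prescribed values on unlabeled vertices. We then assemble the hard graph and analyze an arbitrary summary of it. Throughout, $\Pr_z$ and $\mathbb E_z$ refer to a uniformly random $z$.

### 3.1 Switches and Generators

Let $\pi_1,\dots,\pi_D$ be permutations of a finite set $X$, with $D\ge2$. Their *switch* has two copies $X^L,X^R$ of $X$ and labeled vertices $q_1,\dots,q_D,q_-,q_+$. For each $a\in[D]$ and $z\in X$, an inner vertex is joined to $z^L$, $(\pi_az)^R$, $q_a$ and $q_-$, each with weight $1/|X|$. Every vertex of $X^L\cup X^R$ is joined to $q_+$ with weight $(D-1)/|X|$. The total weight is $6D-2$. *Setting $a$* gives label 1 to $q_a$ and $q_+$, and label 0 to the other labeled vertices.

Lemma 1 shows that the setting selects one permutation.

**Lemma 1.** *In setting $a$, given binary values $f^L,f^R$ on the two copies, the minimum energy of the switch is*

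$$2D-1+\Pr_z[f^L(z)\ne f^R(\pi_az)].$$

*Proof.* Work in units of $1/|X|$. Let an inner vertex have left and right neighbors with values $b,b'$. Its minimum cost is $1+|b-b'|$ if its index is $a$, and $b+b'$ otherwise. Thus a vertex of $X^L\cup X^R$ with value $b$ contributes $(D-1)b$ through the unselected inner vertices. It also contributes $(D-1)(1-b)$ through $q_+$. Summing proves the formula. ∎

An *$(m,k,\Lambda)$-generator* consists of a set $T_0$ of $k$ labeled vertices and labelings $y^1,\dots,y^m$ of $T_0$ with the following property. For every $g:[m]\to\{0,1\}$, there is a graph $\mathcal G_g$ with labeled set $T_0\cup\{o\}$ such that, for every *address* $x\in[m]$,

$$F_{\mathcal G_g}(y^x,g(x))\le\Lambda,\qquad F_{\mathcal G_g}(y^x,1-g(x))\ge F_{\mathcal G_g}(y^x,g(x))+1.\tag{2}$$

The labelings do not depend on $g$, and isolated labeled vertices are allowed. The generator is *light* if also $\mu(\mathcal G_g)\le\Lambda$ for all $g$.

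Lemma 2 gives a light generator. Its permutation program is a form of the amortized branching program of [Potechin, 2017].

**Lemma 2.** *For every $j\ge1$ there is a light $(2^j,\,12j+2,\,60j+3)$-generator.*

*Proof.* Addresses are strings $x\in\{0,1\}^j$. Let $X$ consist of the pairs $(b,w)$, where $b$ is a bit and $w:\{0,1\}^j\to\{0,1\}$ is a table. A *pass* has $j$ steps, and step $i$ replaces $w$ by $w(\cdot\oplus e_i)$ if $x_i=1$. A pass therefore replaces $w$ by $w(\cdot\oplus x)$. The program

$$\text{pass};\quad b\leftarrow b\oplus w(0);\quad\text{pass};\quad w\leftarrow w\oplus g;\quad\text{pass};\quad b\leftarrow b\oplus w(0)$$

changes $b$ to $b\oplus g(x)$, whatever the initial table. Absorb each fixed operation into the preceding step. We obtain $3j$ steps, each applying one of two permutations of $X$ according to a bit of $x$.

Chain the corresponding switches, identifying each right copy with the next left copy, and let $y^x$ select their settings. Join each initial vertex $(b,w)$ to a labeled vertex whose label is always $b$. Join each final vertex $(0,w)$ to $o$. These edges have weight $1/|X|$.

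By Lemma 1, the minimum energy is $9j$ plus the cost along $|X|$ disjoint trajectories. Half of them end at $o$, and these start from label $g(x)$. The value is thus $9j+\frac12|o-g(x)|$, where $o$ also denotes the label of that vertex. Doubling all weights proves the lemma. ∎

Lemma 3 is the main construction. It handles arbitrarily many addresses with $\Lambda$ bounded. It exploits the fact that a cut confined to the faces of a cell complex overpays in the missing directions, an effect familiar as metrication error [Boykov and Kolmogorov, 2003].

**Lemma 3.** *There is an absolute integer $C_1\ge2$ such that, for all integers $r,s\ge1$ and $1\le m\le e^{rs/256}$, there is an $(m,\,rC_1^s,\,C_1\sqrt r)$-generator.*

*Proof.* Put $d=rs$. Choose $\xi_1,\dots,\xi_m\in\{\pm d^{-1/2}\}^d$ with $|\langle\xi_x,\xi_{x'}\rangle|\le1/8$ for $x\ne x'$. They exist because, by Hoeffding's inequality, a random choice fails with probability at most $m(m-1)e^{-d/128}<1$. Let $Z$ be standard Gaussian in $\mathbb R^d$, with density $\varphi_d$. Write $\varphi=\varphi_1$ and $t_x=\langle\xi_x,Z\rangle$.

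*Quantization.* Let $Q$ clip a real number to $[-\tau,\tau]$ and round it toward zero to a multiple of $\eta$. Fix absolute constants $\tau,\eta$, with $\tau/\eta$ an integer, such that

$$\|Z_1-\operatorname{clip}(Z_1)\|_{L^2}+\eta\le1/256.$$

Split the coordinates into $r$ blocks of size $s$. Applying $Q$ coordinatewise, set

$$W_{x,i}=\sqrt r\langle\xi_x^{(i)},Z^{(i)}\rangle,\qquad \hat W_{x,i}=\sqrt r\langle\xi_x^{(i)},Q(Z^{(i)})\rangle,\qquad \hat t_x=\frac1{\sqrt r}\sum_{i=1}^rQ(\hat W_{x,i}).$$

Each $W_{x,i}$ is standard normal. Since $Q$ is odd, the coordinate errors are independent and centered, so $\|W_{x,i}-\hat W_{x,i}\|_{L^2}\le1/256$. Clipping is 1-Lipschitz, hence $\|W_{x,i}-Q(\hat W_{x,i})\|_{L^2}\le1/128$. These block errors are again independent and centered. Therefore

$$\mathbb E|t_x-\hat t_x|\le1/128.\tag{3}$$

*Labeled vertices.* For every block $i$ and possible value $\zeta$ of $Q(Z^{(i)})$, create a group of $J=2\tau/\eta$ labeled vertices. There are $rJ(J+1)^s$ in total. Under $y^x$, exactly $\big(\tau+Q(\sqrt r\langle\xi_x^{(i)},\zeta\rangle)\big)/\eta$ members of group $(i,\zeta)$ have label 1.

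*The graph.* Put $\theta_b=\frac12-b$. Given $g$, consider the hyperplanes

$$\Pi_x=\{z:\langle\xi_x,z\rangle=\theta_{g(x)}\},\qquad x\in[m].$$

The unlabeled vertices are the cells of this arrangement. Two cells sharing a facet are joined with weight equal to the surface integral of $\varphi_d$ over that facet. A cell $P$ is joined to $o$ with weight $8\Pr[Z\in P]$. It is joined to each member of group $(i,\zeta)$ with weight

$$8\eta r^{-1/2}\Pr[Z\in P,\ Q(Z^{(i)})=\zeta].$$

View a binary labeling $f$ of the cells as a function of $Z$, and let $\operatorname{Per}(f)$ be its energy on the facet edges. Under the labels $(y^x,o)$, counting disagreements gives

$$E(f)=\operatorname{Per}(f)+8\tau\sqrt r+4+8\,\mathbb E[(1-2f)(\hat t_x-\theta_o)].$$

Let $\chi_o=\mathbb I[t_x>\theta_o]$. Then $(1-2f)(t_x-\theta_o)=|t_x-\theta_o|\,(2|f-\chi_o|-1)$. By (3),

$$\Big|E(f)-A-\operatorname{Per}(f)-16\,\mathbb E\big[|t_x-\theta_o|\,|f-\chi_o|\big]\Big|\le\frac1{16},\tag{4}$$

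where $A=8\tau\sqrt r+4-8\,\mathbb E|Z_1-\frac12|$ is the same for both values of $o$.

*The correct output.* If $o=g(x)$, then $\chi_o$ is constant on cells, and $\operatorname{Per}(\chi_o)=\varphi(1/2)<3/8$. The minimum energy is at most $A+7/16$.

*The wrong output.* Let $o=1-g(x)$. We use the classical calibration method. Put $\psi(t)=\max\{0,1-(t-\theta_o)^2\}$. On its support $|t|\le3/2$, so $\varphi(t)>1/8$. Consider the vector field

$$V(z)=\frac{\psi(t)}{\varphi(t)}\,\varphi_d(z)\,\xi_x,\qquad t=\langle\xi_x,z\rangle.$$

It is Lipschitz and has Gaussian decay. Since $\varphi_d(z)/\varphi(t)$ is constant along $\xi_x$, its divergence is $\psi'(t)\varphi_d(z)/\varphi(t)$.

The field vanishes on $\Pi_x$, where $|t-\theta_o|=1$. On every other $\Pi_{x'}$, its normal component has absolute value at most $8\varphi_d\,|\langle\xi_x,\xi_{x'}\rangle|\le\varphi_d$. The divergence theorem on $\{f=1\}$ therefore gives

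$$\operatorname{Per}(f)\ge-\mathbb E\big[f\,\psi'(t_x)/\varphi(t_x)\big].$$

With $\chi_o$ in place of $f$, the right side equals $\psi(\theta_o)=1$. Also $|\psi'(t)|/\varphi(t)\le16|t-\theta_o|$. Hence

$$\operatorname{Per}(f)+16\,\mathbb E\big[|t_x-\theta_o|\,|f-\chi_o|\big]\ge1.$$

By (4), the minimum energy is at least $A+15/16$. Doubling all weights gives (2) with $\Lambda=O(\sqrt r)$. ∎

### 3.2 The Hard Graph

Fix an $(m,k,\Lambda)$-generator, the set $\Omega$ and permutations of (R2), and words $u_z\in\{0,1\}^m$ for $z\in\Omega$. The words will be chosen in Lemma 5.

Start with the switch for $\pi_1,\dots,\pi_5$, and call its seven labeled vertices $T_M$. Take two copies $T_L,T_R$ of $T_0$. For each $z$, attach to $T_L$ a copy of $\mathcal G_{u_z}$ with weights divided by $|\Omega|$. Make its output vertex unlabeled and join it to $z^L$ with weight $1/|\Omega|$. Do the same with $T_R$ and $z^R$. The resulting graph $\mathcal G$ has $2k+7$ labeled vertices. If the generator is light, then $\mu(\mathcal G)\le2\Lambda+30$.

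We enlarge the set of addresses in two ways. First, add a *zero address* $0$, with all labels zero and $u_z(0)=0$. It satisfies (2), since the inequality for $\oplus$ in Section 2.1 gives

$$F_{\mathcal G_g}(\mathbf 0,1)\ge F_{\mathcal G_g}(y^1,1-g(1))-F_{\mathcal G_g}(y^1,g(1))\ge1.$$

Second, add the complement $\bar x$ of every address $x$, with all labels and values flipped.

By (2), given $y^x$ on $T_L$ and values $f^L$, the left generators and their connecting edges have minimum energy $c_x+\Pr_z[f^L(z)\ne u_z(x)]$, for some $c_x=c_{\bar x}\le\Lambda$, with $c_0=0$. The same holds on the right. Write $(x,a,x')$ for address $x$ on the left, setting $a$, and address $x'$ on the right. Lemma 1 gives

$$F_{\mathcal G}(x,a,x')=c_x+9+c_{x'}+\Pr_z[u_z(x)\ne u_{\pi_az}(x')].\tag{5}$$

Write $\mathbf b$ for the constant labeling $b$ of one of the three groups. Then

$$F_{\mathcal G}(x,\mathbf b,\mathbf b)=F_{\mathcal G}(\mathbf b,\mathbf b,x)=c_x+\Pr_z[u_z(x)\ne b].\tag{6}$$

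Indeed, giving the value $b$ to the switch and the opposite side attains this cost, and the edges to $q_+$ give the matching lower bound. All values in (5) and (6) are at most $2\Lambda+10$.

### 3.3 Budget Analysis

Lemma 4 extracts a distribution of words from any accurate summary. Lemma 5 then shows that its support must be large.

**Lemma 4.** *Let $0\le\delta<1$. Suppose $|F_{\mathcal H}(y)-F_{\mathcal G}(y)|\le\delta$ whenever $F_{\mathcal G}(y)\le2\Lambda+10$. Then there is a distribution $\nu$ on $\{0,1\}^m$, with support no larger than the number of edges of $\mathcal H$, such that:*

*(a) For all $x,x'\in[m]$, $\ \big|\mathbb E_{v\sim\nu}[v(x)v(x')]-\mathbb E_z[u_z(x)u_z(x')]\big|\le48\delta$.*

*(b) For each $a$ there is a coupling $(v,\tilde v)$ of $\nu$ with itself such that $\Pr[v(x)\ne\tilde v(x')]\le48\delta$ for every pair $x,x'$ satisfying $u_z(x)=u_{\pi_az}(x')$ for all $z$.*

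*Proof.* **Step 1: splitting the summary.** In $\mathcal H$, choose minimum cut sides $U$ and $U'$ whose labeled vertices are $T_L$ and $T_L\cup T_M$, respectively. By submodularity, $U\cap U'$ and $U\cup U'$ are also such minimum cuts. We may thus assume $U\subseteq U'$.

Subdivide each edge leaving $U$ by a new vertex, called a *port*, keeping the weight on both halves. Do the same for $U'$. An edge leaving both sets receives two ports in order. This does not change $F_{\mathcal H}$. Call the port sets $\Gamma,\Gamma'$, and give each port the weight of its edge. By (6), both sets have total weight in $[1-\delta,1+\delta]$. Let $\|\cdot\|$ denote weighted Hamming distance on either set.

The edges now form left, middle and right parts, meeting only at ports. Each port has one edge in each adjacent part. For binary port values $p,p'$, let $L_x(p)$, $M_a(p,p')$ and $R_{x'}(p')$ be the minimum energies of the parts. Then

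$$F_{\mathcal H}(x,a,x')=\min_{p,p'}\big[L_x(p)+M_a(p,p')+R_{x'}(p')\big].$$

The function $L_x$ is 1-Lipschitz and satisfies $L_{\bar x}(p)=L_x(\bar p)$. The same is true of $R_x$. Choose minimizers $\alpha_x$ of $L_x$ and $\alpha'_x$ of $R_x$, compatibly with complementation, and identically zero for the zero address.

**Step 2: the outer parts.** We claim that

$$L_x(p)\ge c_x+\|p-\alpha_x\|-8\delta\quad\text{for all }p.\tag{7}$$

Constant port values extend to the other parts at no cost. Hence (6) gives $L_x(\mathbf0)+L_x(\mathbf1)\ge2c_x+1-2\delta$. The Lipschitz property bounds this sum by $2L_x(\alpha_x)+1+\delta$. Thus $L_x(\alpha_x)\ge c_x-2\delta$.

Let $p^*$ be the left port values in an optimal solution for $(\bar x,1,\bar x)$. Changing only the left part of that solution and using (5), we get

$$1-2\delta\le F_{\mathcal H}(x,1,\bar x)-F_{\mathcal H}(\bar x,1,\bar x)\le L_x(p^*)-L_{\bar x}(p^*)\le L_x(p^*)-L_x(\alpha_x).$$

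It follows that $\|p^*-\alpha_x\|\ge1-2\delta$, so $\|p^*-\bar\alpha_x\|\le3\delta$. For any $p$ we therefore have $\|p-p^*\|\le1+4\delta-\|p-\alpha_x\|$. Substituting in $L_x(p)\ge L_x(p^*)-\|p-p^*\|$ proves (7). The same argument applies to $R_x$ and $\alpha'_x$.

**Step 3: the middle part.** Fix $a$. In the middle part, merge $\Gamma$ into a vertex $s$ and $\Gamma'$ into $s'$. Merge the vertices of $T_M$ labeled 1 in setting $a$ into $t$, and the others into $t'$. Keep parallel edges distinct.

A cut of this graph extends to $\mathcal H$ at no extra cost, by making each outer part constant. By (5), (6) and complementation, its weight is at least

$$\mathbb I[s,s'\text{ separated}]+9\,\mathbb I[t,t'\text{ separated}]-\delta.$$

By (R1), we can simultaneously route $1-\delta$ from $s$ to $s'$ and $9-\delta$ from $t$ to $t'$. The first flow leaves at most $2\delta$ capacity at each of $s,s'$. A path passing through either vertex uses two edges there. Hence at least $9-3\delta$ of the second flow avoids both.

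Let $\tilde P_a(e,e')$ be the amount of the first flow starting at port $e$ and ending at port $e'$. Consider any binary labeling of the middle part in setting $a$, with port values $p,p'$. It is constant on each group merged into $t$ or $t'$. It therefore cuts every $t$–$t'$ path avoiding $s,s'$, and every path of the first flow with $p(e)\ne p'(e')$. Thus

$$M_a(p,p')\ge9-3\delta+\tilde P_a[p(e)\ne p'(e')].\tag{8}$$

Normalize the port weights to probability measures $\omega,\omega'$, which do not depend on $a$. This changes the measure of any set by at most $\delta$. The measure $\tilde P_a/(1+\delta)$ has marginals at most $\omega,\omega'$ and mass at least $1-2\delta$. It therefore extends to a coupling $P_a$ of $\omega,\omega'$ that exceeds $\tilde P_a$ by at most $2\delta$ on every event.

**Step 4: combining the parts.** Add (7), its right-hand version and (8), and apply the triangle inequality under $P_a$. Normalization costs at most $4\delta$, so

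$$F_{\mathcal H}(x,a,x')\ge c_x+9+c_{x'}+P_a[\alpha_x(e)\ne\alpha'_{x'}(e')]-23\delta.$$

Compare this with (5), and then repeat with $\bar x'$ in place of $x'$. We obtain

$$\Big|P_a[\alpha_x(e)\ne\alpha'_{x'}(e')]-\Pr_z[u_z(x)\ne u_{\pi_az}(x')]\Big|\le24\delta.\tag{9}$$

Let $\nu$ be the law of $v=(\alpha_x(e))_{x\in[m]}$ for $e\sim\omega$. Its support has at most $|\Gamma|$ elements.

Take $a=1$ in (9). The zero address shows that $\mathbb E v(x)$ is within $24\delta$ of $\mathbb E_zu_z(x)$. Taking $x=x'$ shows that $\alpha_x(e)=\alpha'_x(e')$ except with probability $24\delta$. Hence $\Pr[v(x)\ne v(x')]$ is within $48\delta$ of the corresponding probability for $u_z$. The identity $2bb'=b+b'-|b-b'|$ for bits proves (a).

For (b), draw $(e,e')$ from $P_a$, and then draw $\tilde e$ from $P_1$ conditioned on $e'$. Take the words at $e$ and $\tilde e$, and apply (9) twice. ∎

**Lemma 5.** *There are an absolute integer $C_0$ and an absolute $\delta_0\in(0,1)$ as follows. For every $n\ge2$ and $\Omega=\mathbb Z_{2^n}^2$, one can choose words $u_z$ of length $m\le n^{C_0}$ such that every $\nu$ satisfying (a) and (b) with $\delta\le\delta_0$ has support larger than $4^n/2$.*

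*Proof.* Identify $\Omega$ with $\{0,1\}^{2n}$. Let $\mathrm{Enc}$ be a binary linear encoding of length $O(n)$ and relative distance at least $1/4$. A circuit of size polynomial in $n$ accepts exactly the five-block strings

$$\big(\mathrm{Enc}(\pi_1z),\dots,\mathrm{Enc}(\pi_5z)\big),\qquad z\in\Omega.$$

Apply (R3), and fix a satisfying assignment $\sigma_z$ extending each such string. The addresses are the pairs $(i,b)$, where $i$ is a variable and $b$ is one of its possible values. Define $u_z(i,b)=\mathbb I[\sigma_z(i)=b]$. All implied constants below are absolute.

For $v\sim\nu$, put $N_i=\sum_bv(i,b)$. The expression $(N_i-1)^2$ is quadratic in boundedly many bits and vanishes on every $u_z$. By (a), $\Pr[N_i\ne1]=O(\delta)$.

Decode $v$ to an assignment. An input bit $i$ receives the value $v(i,1)$. An auxiliary variable receives the unique $b$ with $v(i,b)=1$ when $N_i=1$, and a default value otherwise. A constraint on $i,i'$ can fail only if $N_i\ne1$, or $N_{i'}\ne1$, or $v(i,b)v(i',b')=1$ for a forbidden pair $(b,b')$. By (a), each constraint fails with probability $O(\delta)$.

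Let $z(v)$ index an accepted string nearest to the decoded input. By Markov's inequality and (R3), with probability $1-O(\delta)$ the two strings are within relative distance $1/100$. In that event, each input block $a$ is within $1/20$ of $\mathrm{Enc}(\pi_az(v))$.

Block $a$ of $\sigma_z$ equals block 1 of $\sigma_{\pi_az}$. Under the coupling in (b), block $a$ of $v$ and block 1 of $\tilde v$ thus have expected relative distance at most $48\delta$. With probability $1-O(\delta)$ this distance is at most $1/20$ and both words decode as above. Since $3/20<1/4$, we then have $z(\tilde v)=\pi_az(v)$.

Consequently, the law $\lambda$ of $z(v)$ satisfies $\sum_a\|\lambda-\lambda\circ\pi_a^{-1}\|_1=O(\delta)$. Suppose its support has at most $|\Omega|/2$ elements. Applying (R2) to the sets $S_t=\{z:\lambda(z)>t\}$ gives

$$\sum_a\|\lambda-\lambda\circ\pi_a^{-1}\|_1=\int_0^\infty\sum_a|S_t\triangle\pi_aS_t|\,dt\ge h\int_0^\infty|S_t|\,dt=h.$$

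This is impossible if $\delta_0$ is small enough. Finally, the support of $\nu$ is at least as large as that of $\lambda$. ∎

Lemma 6 turns any generator into a lower bound.

**Lemma 6.** *Let $n\ge2$. If an $(m,k,\Lambda)$-generator exists with $m\ge n^{C_0}$ and $\varepsilon(2\Lambda+30)\le\delta_0$, then*

$$B_{\rm rel}(2k+7,\varepsilon)\ge2^n-2k-7.$$

*If the generator is light, the same holds for $B_{\rm abs}$.*

*Proof.* Build $\mathcal G$ from the words of Lemma 5, ignoring unused addresses. In either case a summary with gap $\varepsilon$ satisfies the hypothesis of Lemma 4 with $\delta=\delta_0$. We may assume it has no loops or parallel edges. Lemmas 4 and 5 show that it has more than $4^n/2$ edges, and hence more than $2^n$ vertices. ∎

We can now prove the main result.

**Theorem 7.** *There are absolute constants $c,\varepsilon_0>0$ such that, for all $0<\varepsilon\le\varepsilon_0$,*

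$$B_{\rm rel}(l,\varepsilon)\ge2^{(\varepsilon^2l)^{c/\varepsilon^2}}\quad\text{if }l\ge2/\varepsilon^2,$$

$$B_{\rm abs}(l,\varepsilon)\ge2^{2^{c/\varepsilon}}\quad\text{if }l\ge1/\varepsilon.$$

*Proof.* We choose sufficiently small constants $c_1$, $c$ and $\varepsilon_0$, in that order.

For the first bound, use Lemma 3 with

$$r=\lfloor c_1/\varepsilon^2\rfloor,\qquad s=\lceil\log_{C_1}(\varepsilon^2l)\rceil,\qquad n=\lfloor e^{rs/(256C_0)}\rfloor,\qquad m=n^{C_0}.$$

Then $k=rC_1^s\le c_1C_1l$, so $2k+7\le l$. Moreover,

$$\varepsilon(2\Lambda+30)\le2C_1\sqrt{c_1}+30\varepsilon_0\le\delta_0.$$

Put $n_0=(\varepsilon^2l)^{c/\varepsilon^2}$. Since $rs\ge c_1\log_{C_1}(\varepsilon^2l)/(2\varepsilon^2)$, we have $n\ge2n_0$. Also $n_0\ge\varepsilon^2l\cdot2^{c/\varepsilon^2-1}\ge l$. Lemma 6 and monotonicity in $l$ give $B_{\rm rel}(l,\varepsilon)\ge2^n-l\ge2^{n_0}$.

For the second bound, use Lemma 2 with $j=\lfloor c_1/\varepsilon\rfloor$ and $n=\lfloor2^{j/C_0}\rfloor$. Then $2k+7=24j+11\le1/\varepsilon$ and $\varepsilon(2\Lambda+30)\le120c_1+36\varepsilon_0\le\delta_0$. Hence $B_{\rm abs}(l,\varepsilon)\ge2^n-1/\varepsilon\ge2^{2^{c/\varepsilon}}$. ∎

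*Remark 8.* For every $K$, Theorem 7 provides a fixed $\varepsilon>0$ such that $B_{\rm rel}(l,\varepsilon)\ge2^{l^K}$ for all large $l$. At $\varepsilon=\sqrt{2/l}$ it gives $2^{2^{\Omega(l)}}$, which matches the exact upper bound up to the constant in the top exponent.

The hard instances can also be similarity graphs on Euclidean data, although in very high dimension. The proof tolerates sufficiently small changes of the weights, at the cost of smaller constants. Rounding the weights, splitting edges into parallel edges of equal weight, and subdividing gives an unweighted simple graph, up to scale. If $A$ is its adjacency matrix, unit vectors with Gram matrix $I+\gamma A$, for small $\gamma>0$, realize it as a fixed-radius neighborhood graph. The fully connected Gaussian graph on these vectors converges to it, after rescaling, as the bandwidth tends to zero.

## 4 Budget Maintenance Strategy

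We now show that a fixed absolute gap can be met with a budget polynomial in $l$, however many unlabeled points there are. Algorithm 1 combines expander degree reduction [Papadimitriou and Yannakakis, 1991] with color refinement, which [Grohe et al., 2014] used to compress linear programs exactly.

Fix an absolute constant $\Delta$ such that, on any number of vertices, there is an efficiently constructible multigraph of degree at most $\Delta-1$ in which every set $S$ of at most half the vertices has at least $|S|$ leaving edges. We call it a *cloud*. By scaling, assume $\mu(\mathcal G)=1$.

**Algorithm 1** Merging by local type.

*Input:* $\mathcal G$ with edge set $\mathscr E$, and $\varepsilon\in(0,1]$.

1. Put $N=\lceil2|\mathscr E|/\varepsilon\rceil$. Replace each edge of weight $\mu_{ij}$ by $\lceil N\mu_{ij}\rceil$ edges of weight $1/N$.
2. Split each vertex into one copy per incident edge. Connect the copies of each unlabeled vertex by a cloud with weights $1/N$. Copies of a labeled vertex share its label.
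3. Color the copies of each labeled vertex by that vertex's name. Give all other vertices one common color.
4. Repeat $t=\lceil34\Delta/\varepsilon\rceil$ times: replace each vertex's color by the pair consisting of its color and the multiset of its neighbors' colors.
5. Merge unlabeled vertices of equal color, and restore the original labeled vertices by merging their copies.

*Output:* the resulting graph $\mathcal H$.

**Theorem 9.** *For $l\ge2$ and $0<\varepsilon\le1$, Algorithm 1 produces at most $l^{2^{O(1/\varepsilon)}}$ unlabeled vertices and satisfies*

$$F_{\mathcal G}(y)\le F_{\mathcal H}(y)\le F_{\mathcal G}(y)+\varepsilon\mu(\mathcal G)\quad\text{for all }y.$$

*Proof.* Step 1 increases each optimal value by between $0$ and $\varepsilon/2$, and leaves at most $2N$ edges. Step 2 changes no optimal value. Indeed, moving the minority $S$ of a cloud to the majority side saves at least $|S|$ cloud edges and cuts at most $|S|$ other edges. The resulting graph $\mathcal G'$ has at most $4N$ vertices, degree at most $\Delta$, and at most $2\Delta N$ edges.

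Fix $y$. Following [Nesterov, 2005], replace $|b|$ in the energy by the Huber function, equal to $tb^2/2$ for $|b|\le1/t$ and to $|b|-1/(2t)$ otherwise. This lowers the energy by at most $\Delta/t$. The smoothed energy has a gradient with Lipschitz constant $2\Delta t/N$.

Run (R4) for $t$ iterations, with labeled values fixed and unlabeled values in $[0,1]$, starting the latter at zero. Since $\|f^0-f^*\|^2\le4N$, we obtain

$$E(f^t)\le F_{\mathcal G'}(y)+\frac{16\Delta}t+\frac\Delta t\le F_{\mathcal G'}(y)+\frac\varepsilon2.$$

Each iteration updates a vertex from its own previous values and the multiset of its neighbors' previous values. By induction, vertices with the same color after $i$ rounds have the same first $i$ iterates. Thus $f^t$ defines a feasible function on $\mathcal H$ with the same energy. Since merging cannot decrease the optimum, the stated inequalities follow.

Finally, let $K_i$ be the number of colors after $i$ rounds. Then $K_0\le l+1$ and $K_{i+1}+1\le(K_i+1)^{\Delta+1}$. Hence $K_t\le(l+2)^{(\Delta+1)^t}=l^{2^{O(1/\varepsilon)}}$. ∎

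Together, Theorems 7 and 9 give

$$B_{\rm abs}(l,\varepsilon)=2^{2^{\Theta(1/\varepsilon)}}\qquad\text{for }\varepsilon\le\varepsilon_0\text{ and }1/\varepsilon\le l\le2^{2^{1/\varepsilon}}.$$

## 5 Conclusion

We have studied how many unlabeled vertices a graph summary needs in order to preserve the mincut label propagation objective for all labelings. The squared penalty needs none. The mincut penalty needs exponentially many in the worst case, already at a small constant relative gap and however the summary is built. For a fixed absolute gap a polynomial budget suffices, and its doubly exponential dependence on the inverse gap is unavoidable.

Two questions remain open. Our constant $\varepsilon_0$ is small, so the proof does not exclude polynomial budgets for a large constant approximation factor. We also have no matching upper bound for a fixed relative gap.
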